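\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{Multi Timescale Stochastic Approximation:\\
A Short Proof of Stability and Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Deb, Ganesh and
Bhatnagar on the almost sure stability and convergence of stochastic approximation (SA)
with any number $N$ of timescales. One deterministic lemma treats all timescales by the
same inductive step. Applied to the iterates divided by their running maximum, it gives
stability. Applied to the iterates themselves, it gives convergence. Beyond elementary
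compactness, the proof uses only the martingale convergence, Arzel\`a--Ascoli and
dominated convergence theorems. It needs no Lipschitz condition on the equilibrium maps,
and it allows errors that are small only relative to the iterates. We illustrate the last
point on Gradient Temporal Difference learning with momentum.
\end{abstract}

\section{Introduction}

A stochastic approximation (SA) algorithm \cite{RM} looks for a zero of a function $h$
that can be evaluated only with noise, through the recursion
\[
x_{n+1}=x_n+\alpha_n\big(h(x_n)+M_{n+1}\big).
\]
When one such problem is nested inside another, as policy evaluation is inside policy
improvement, the two recursions can be run together with step-sizes of different orders.
Constraints and momentum add further timescales. The ordinary differential equation (ODE)
method identifies the limit of such a scheme once the iterates are known to be
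\emph{stable}, that is, almost surely bounded. Stability is usually the harder part.

Convergence of stable iterates was proved for two timescales by Borkar \cite{Borkar}, and
the analysis was extended to several timescales by Leslie and Collins \cite{LC}. For one
timescale, Borkar and Meyn \cite{BM} derived stability from the ODE with vector field
$\lim_{c\to\infty}h(cx)/c$. Lakshminarayanan and Bhatnagar \cite{LB} carried this
criterion to two timescales, and Deb, Ganesh and Bhatnagar \cite{DGB} to $N$ timescales.
The theorem of \cite{DGB} is our subject.

The stability proof in \cite{DGB} cuts time into blocks, rescales the iterates on each
block, and compares them with forward solutions of ODEs with external inputs. It then
bounds each component in terms of the slower ones. This is done separately for the
fastest, the intermediate and the slowest timescales. It takes nine lemmas, for six of
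which the reader is referred to the arguments of \cite{LB}. Convergence needs a further
argument, based on chain transitive sets.

The closest later work that we know of concerns $N=2$. Mahadevan, Chen, Liu and Zhang
\cite{MCLZ} treat Markov noise, which we do not consider. They bound the fast iterate by
the running maximum of the slow one, analyse the slow timescale separately, and then prove
convergence. Vidyasagar \cite{V} gives a martingale proof that also yields rates, but
assumes Lyapunov functions that imply exponential stability.

The proof given here looks backward in time. Let $r_n$ be the running maximum of the norm
of the iterates. After division by $r_n$, the whole past $x_0,\dots,x_n$ lies in the unit
ball, whichever timescale is used to measure time. Limits of these rescaled pasts give
bounded solutions of the limiting ODEs on $(-\infty,0]$, and global asymptotic stability
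forces such a solution to sit at the equilibrium. There are no time blocks, Gronwall
estimates, ODEs with external inputs, inequalities between components or chain transitive
sets, and convergence needs no second argument.

Several ingredients are known. Rescaling by a nondecreasing factor that follows the
running maximum appears in Tsitsiklis \cite{T} and in \cite{LB,DGB,RRK,MCLZ}. A noise
estimate of the same kind as Lemma~\ref{lem:noise} is used by Karandikar, Rao and
Vidyasagar \cite{KRV}. The use of the Arzel\`a--Ascoli theorem in SA goes back to Kushner
and Clark \cite{KC}, and Liu, Chen and Zhang \cite{LCZ} base their stability proof on
applying it to rescaled iterates. Invariance of the limit set of bounded iterates is part
of Bena\"im's theory \cite{Benaim}, and Lemma~\ref{lem:ode} is a classical fact. Proving
a bound by rescaling at a maximum and classifying the bounded limits is the blow-up method
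of partial differential equations \cite{GS}. What we add is Lemma~\ref{lem:main}, an
induction over the timescales on a single compact set: the limit points of $x_k/r_n$ with
$k\le n$. Because $k$ and $n$ vary separately, what is learned on a fast timescale applies
without change on all slower ones.

Section~\ref{sec:assumptions} lists the assumptions and Section~\ref{sec:results} states
the results. The complete proof is in Section~\ref{sec:proof}. Section~\ref{sec:app} gives
an application, and Section~\ref{sec:conclusions} concludes.

\section{Notations and Assumptions}
\label{sec:assumptions}

We write $x=(x^{(1)},\dots,x^{(N)})\in\R^d$, with blocks $x^{(i)}\in\R^{d_i}$, and
$x^{(>i)}=(x^{(i+1)},\dots,x^{(N)})$. For $i=N$ this tuple is empty, and a function of it
is just a point. Norms are Euclidean. The recursions are
\begin{equation}
\label{eq:sa}
x^{(i)}_{n+1}=x^{(i)}_n+\alpha^{(i)}_n\big(h^{(i)}(x_n)+M^{(i)}_{n+1}\big),
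\qquad 1\le i\le N,\quad n\ge0.
\end{equation}
We keep the labels of \cite{DGB} for the assumptions.
\begin{description}
\item[(A:1)] The functions $h^{(i)}:\R^d\to\R^{d_i}$ are Lipschitz, with constant $L$.
\item[(A:2)] The sequences $x_n$ and $M^{(i)}_n$ are adapted to a filtration $\{\F_n\}$,
and for some constant $K$,
\[
\E[M^{(i)}_{n+1}\mid\F_n]=0,\qquad
\E[\|M^{(i)}_{n+1}\|^2\mid\F_n]\le K(1+\|x_n\|^2).
\]
\item[(A:3)] The step-sizes are positive numbers with $\sum_n\alpha^{(i)}_n=\infty$ and
$\sum_n(\alpha^{(i)}_n)^2<\infty$ for every $i$, and
$\alpha^{(i+1)}_n/\alpha^{(i)}_n\to0$ for $i<N$.
\end{description}

A solution of $\dot u=g(u)$ is a $C^1$ function on an interval that satisfies the
equation. An equilibrium $a$ is a \emph{globally asymptotically stable equilibrium}
(g.a.s.e.) if it has the following two properties.
\begin{itemize}
\item \emph{Attraction:} every solution on $[0,\infty)$ tends to $a$.
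\item \emph{Lyapunov stability:} for every $\eta>0$ there is $\delta>0$ such that a
solution within $\delta$ of $a$ at some time is within $\eta$ of $a$ at all later times.
\end{itemize}

\subsection{The 3-Timescale Case}

The remaining assumptions are easiest to read for $N=3$. Call the blocks $u,v,w$, from
fastest to slowest. The C-assumptions concern three ODEs. In each, the slower blocks are
frozen and the faster blocks are at equilibrium:
\begin{align*}
\dot u&=h^{(1)}(u,v,w) &&\text{has a g.a.s.e. }\lambda^{(1)}(v,w),\\
\dot v&=h^{(2)}\big(\lambda^{(1)}(v,w),v,w\big) &&\text{has a g.a.s.e. }\lambda^{(2)}(w),\\
\dot w&=h^{(3)}\big(\lambda^{(1)}(\lambda^{(2)}(w),w),\lambda^{(2)}(w),w\big)
&&\text{has a g.a.s.e. }x^{(3)}_*.
\end{align*}
The B-assumptions ask the same with $\lim_{c\to\infty}h^{(i)}(c\,\cdot)/c$ in place of
$h^{(i)}$. The equilibria are then $\lambda^{(1)}_\infty(v,w)$, $\lambda^{(2)}_\infty(w)$
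and $0$, and the first two must vanish at the origin.

\subsection{The N-Timescale Case}

The following conditions are read successively for $i=1,\dots,N$. Here $u\in\R^{d_i}$ and
$y\in\R^{d_{i+1}+\dots+d_N}$, and both $\Lambda^{(0)}_\infty$ and $\Lambda^{(0)}$ are the
identity map of $\R^d$.
\begin{description}
\item[(B.N.i)] The limit
\[
h^{(i)}_\infty(u,y)=\lim_{c\to\infty}
\frac{h^{(i)}\big(c\,\Lambda^{(i-1)}_\infty(u,y)\big)}{c}
\]
exists for all $(u,y)$. For each $y$, the ODE $\dot u=h^{(i)}_\infty(u,y)$ has a g.a.s.e.\
$\lambda^{(i)}_\infty(y)$, and $\lambda^{(i)}_\infty(0)=0$. (For $i=N$ this says that the
g.a.s.e.\ is the origin.) Put
$\Lambda^{(i)}_\infty(y)=\Lambda^{(i-1)}_\infty(\lambda^{(i)}_\infty(y),y)$.
\item[(C.N.i)] For each $y$, the ODE $\dot u=h^{(i)}\big(\Lambda^{(i-1)}(u,y)\big)$ has a
g.a.s.e.\ $\lambda^{(i)}(y)$. Put $\Lambda^{(i)}(y)=\Lambda^{(i-1)}(\lambda^{(i)}(y),y)$.
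\end{description}
Thus $\Lambda^{(i)}(y)$ completes the slow blocks $y$ to a point of $\R^d$ by filling in
the first $i$ blocks with their nested equilibria. At the last level we obtain the two
points
\[
\Lambda^{(N)}_\infty=0\qquad\text{and}\qquad x_*:=\Lambda^{(N)}.
\]

\begin{remark}
These conditions are implied by those of \cite{DGB}. That paper also takes the limits in
\textbf{(B.N.i)} to be uniform on compacts and the equilibrium maps to be Lipschitz. We
use neither requirement. We have corrected two misprints: its general \textbf{(B.N.i)}
has an extra factor $c$ on the slow blocks, absent from its three-timescale version, and
its \textbf{(A:2)} lists $M_{n+1}$ among the generators of $\F_n$.
\end{remark}

\section{Main Results}
\label{sec:results}

The theorems are numbered as in \cite{DGB}. The first is the main theorem of that paper.

\begin{theorem}
\label{thm:main}
Suppose \textbf{(A:1)}--\textbf{(A:3)} hold, together with \textbf{(B.N.i)} and
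\textbf{(C.N.i)} for $1\le i\le N$. Then $x_n\to x_*$ almost surely. That is,
$x^{(N)}_n$ tends to the equilibrium $x^{(N)}_*$ of \textbf{(C.N.N)}, and
\[
x^{(i)}_n\to x^{(i)}_*=\lambda^{(i)}\big(x^{(i+1)}_*,\dots,x^{(N)}_*\big),
\qquad 1\le i<N.
\]
\end{theorem}

The point $x^{(i)}_*$ is written $\lambda^{(i:N-1)}(x^{(N)}_*)$ in \cite{DGB}.
Theorem~\ref{thm:main} is the combination of the next two statements.

\begin{theorem}
\label{thm:conv}
Suppose \textbf{(A:1)}--\textbf{(A:3)} and \textbf{(C.N.i)}, $1\le i\le N$, hold. Then
$x_n\to x_*$ almost surely on the event $\{\sup_n\|x_n\|<\infty\}$.
\end{theorem}

\begin{theorem}
\label{thm:stab}
Suppose \textbf{(A:1)}--\textbf{(A:3)} and \textbf{(B.N.i)}, $1\le i\le N$, hold. Then
$\sup_n\|x_n\|<\infty$ almost surely.
\end{theorem}

Throughout the paper, the running maximum is
\[
r_n=\max\{1,\|x_0\|,\dots,\|x_n\|\}.
\]
Additive errors that tend to zero are allowed in \cite{DGB}. It is enough that they be
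small relative to $r_n$.

\begin{theorem}
\label{thm:pert}
Theorems~\ref{thm:main}--\ref{thm:stab} remain true for the recursions
\[
x^{(i)}_{n+1}=x^{(i)}_n+\alpha^{(i)}_n
\big(h^{(i)}(x_n)+M^{(i)}_{n+1}+\varepsilon^{(i)}_n\big),\qquad 1\le i\le N,
\]
provided that $\|\varepsilon^{(i)}_n\|/r_n\to0$ almost surely for every $i$.
\end{theorem}

\subsection{Proof Sketch of Theorem~\ref{thm:main}}

\begin{enumerate}
\item \textbf{One limit set.} Take $c_n=1$ if the iterates are bounded and $c_n=r_n$
otherwise. In both cases the limit points of $x_k/c_n$, with $n\ge k\to\infty$, form a
compact set $Z$.
\item \textbf{One inductive step.} Suppose the first $i-1$ blocks are at equilibrium
everywhere on $Z$. Starting near $z\in Z$, follow the iterates backward on the $i$th
timescale. In the limit, the slower blocks do not move, and the faster blocks are at
equilibrium because the path stays in $Z$. So block $i$ is a bounded backward solution of
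the $i$th ODE, and it too is at equilibrium.
\item \textbf{Two conclusions.} After $N$ steps, $Z$ is a single point. In the unbounded
case this point is $0$, which is impossible because $\|x_n\|=r_n$ infinitely often. In the
bounded case it is $x_*$.
\end{enumerate}

\section{Proof of the Main Results}
\label{sec:proof}

We use the Arzel\`a--Ascoli theorem in the following form. A sequence of functions from an
interval to a Euclidean space, bounded at one point and with a common Lipschitz constant,
has a subsequence that converges uniformly on compact subintervals.

\subsection{The Common Argument}

The first lemma contains all the probability.

\begin{lemma}
\label{lem:noise}
Under \textbf{(A:2)} and \textbf{(A:3)}, almost surely,
\begin{equation}
\label{eq:noise}
\rho_m:=\max_{1\le j\le N}\ \sup_{k>m}\ \frac1{r_k}
\Big\|\sum_{l=m}^{k-1}\alpha^{(j)}_lM^{(j)}_{l+1}\Big\|\longrightarrow0
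\qquad\text{as }m\to\infty.
\end{equation}
\end{lemma}

\begin{proof}
Fix $j$ and let $S_k=\sum_{l<k}\alpha^{(j)}_lM^{(j)}_{l+1}/r_l$. Since $r_l$ is
$\F_l$-measurable and $1+\|x_l\|^2\le2r_l^2$, this is a martingale with
$\E\|S_k\|^2\le2K\sum_l(\alpha^{(j)}_l)^2$. Being bounded in $L^2$, it converges almost
surely. Summation by parts gives
\[
\sum_{l=m}^{k-1}\alpha^{(j)}_lM^{(j)}_{l+1}
=r_m(S_k-S_m)+\sum_{l=m+1}^{k-1}(r_l-r_{l-1})(S_k-S_l).
\]
The coefficients on the right are nonnegative and add up to $r_{k-1}\le r_k$. So the norm
of the sum is at most $r_k\sup_{l,l'\ge m}\|S_l-S_{l'}\|$, and this supremum tends to $0$.
\end{proof}

The second lemma is the only place where asymptotic stability is used.

\begin{lemma}
\label{lem:ode}
Let $a$ be a g.a.s.e.\ of $\dot u=g(u)$. Let $u$ be a solution on $(-\infty,0]$ with
values in a compact set $Q$ such that $g|_Q$ is continuous. Then $u(0)=a$.
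\end{lemma}

\begin{proof}
The shifts $t\mapsto u(\min\{t-p,0\})$, $p=1,2,\dots$, map $[0,\infty)$ into $Q$ and have
Lipschitz constant $\max_Q\|g\|$. A subsequence converges uniformly on compact intervals.
Passing to the limit in the integral form of the ODE shows that the limit $v$ is a
solution on $[0,\infty)$. Given $\eta>0$, take $\delta$ from Lyapunov stability. By
attraction, $\|v(T)-a\|<\delta$ for some $T$. Hence $\|u(T-p)-a\|<\delta$ for some $p>T$,
and so $\|u(0)-a\|\le\eta$. As $\eta$ was arbitrary, $u(0)=a$.
\end{proof}

The third lemma is deterministic. Its hypothesis on the ODEs is supplied by the
C-assumptions when $c_n=1$, and by the B-assumptions when $c_n\to\infty$.

\begin{lemma}
\label{lem:main}
Assume \textbf{(A:1)} and \textbf{(A:3)}, and fix a sample path of \eqref{eq:sa} on which
\eqref{eq:noise} holds. Let $c_n>0$ satisfy $\kappa:=\sup_nr_n/c_n<\infty$. Let
$\Phi^{(0)}$ be the identity map of $\R^d$, and suppose, successively for $i=1,\dots,N$,
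that
\begin{equation}
\label{eq:g}
g^{(i)}(u,y)=\lim_{n\to\infty}\frac{h^{(i)}\big(c_n\Phi^{(i-1)}(u,y)\big)}{c_n}
\end{equation}
exists for all $(u,y)$, that $\dot u=g^{(i)}(u,y)$ has a g.a.s.e.\ $\mu^{(i)}(y)$ for each
$y$, and that $\Phi^{(i)}(y)=\Phi^{(i-1)}(\mu^{(i)}(y),y)$. Then $x_n/c_n$ converges to
the point $\Phi^{(N)}$.
\end{lemma}

\begin{proof}
For $k\le n$ we have $\|x_k\|\le r_k\le\kappa c_n$. Therefore
\[
Z=\bigcap_{m\ge0}\overline{\{x_k/c_n:\ m\le k\le n\}}
\]
is compact. Its points are exactly the limits of sequences $x_{k_p}/c_{n_p}$ with
$n_p\ge k_p\to\infty$. By \textbf{(A:1)}, there is also a constant $D$ such that
$\|h^{(j)}(x_k)\|\le Dc_n$ for all $j$ and all $k\le n$.

We prove by induction on $i$ that
\begin{equation}
z=\Phi^{(i)}\big(z^{(>i)}\big)\qquad\text{for every }z\in Z.
\tag{$P_i$}
\end{equation}
Statement $(P_0)$ is trivial. Statement $(P_N)$ proves the lemma, because $x_n/c_n$ is
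bounded and its limit points lie in $Z$. So assume $(P_{i-1})$. Fix
$z=\lim_px_{k_p}/c_{n_p}\in Z$, with $n_p\ge k_p\to\infty$, and put $y=z^{(>i)}$.

\medskip\noindent
\emph{Step 1: follow the iterates backward on the $i$th timescale.}
Let $t_k=\sum_{l<k}\alpha^{(i)}_l$. For $t\le0$, let $m_p(t)$ be the index $m$ with
$t_m\le t_{k_p}+t<t_{m+1}$, or $0$ if $t_{k_p}+t<0$. Define the step functions
\[
X_p(t)=\frac{x_{m_p(t)}}{c_{n_p}},\qquad
F_p(t)=\frac{h^{(i)}(x_{m_p(t)})}{c_{n_p}}.
\]
Since $m_p(t)\le k_p\le n_p$, we have $\|X_p(t)\|\le\kappa$ and $\|F_p(t)\|\le D$. Also
$X_p(0)\to z$.

Fix $t\le0$, write $m=m_p(t)$, and let $p\to\infty$. By \textbf{(A:3)}, $m\to\infty$ and
$\sum_{l=m}^{k_p-1}\alpha^{(i)}_l\to|t|$. In particular, every limit point of $X_p(t)$
lies in $Z$. Summing \eqref{eq:sa} from $m$ to $k_p-1$ gives, for $j\ge i$,
\begin{equation}
\label{eq:sum}
X^{(j)}_p(t)=z^{(j)}-\sum_{l=m}^{k_p-1}\alpha^{(j)}_l\,\frac{h^{(j)}(x_l)}{c_{n_p}}+o(1),
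\end{equation}
because the noise contributes at most $\rho_mr_{k_p}/c_{n_p}\le\kappa\rho_m$ in norm. For
$j>i$, the sum in \eqref{eq:sum} has norm at most
$D(|t|+o(1))\sup_{l\ge m}\alpha^{(j)}_l/\alpha^{(i)}_l$, which tends to $0$. For $j=i$ and
large $p$, it differs from $\int_t^0F_p(s)\,ds$ by at most $D\alpha^{(i)}_m$. Thus, for
each $t\le0$,
\begin{equation}
\label{eq:int}
X^{(>i)}_p(t)\to y,\qquad X^{(i)}_p(t)=z^{(i)}-\int_t^0F_p(s)\,ds+o(1).
\end{equation}

\medskip\noindent
\emph{Step 2: pass to the limit.}
The functions $t\mapsto z^{(i)}-\int_t^0F_p(s)\,ds$ are $D$-Lipschitz and equal $z^{(i)}$
at $0$. We pass to a subsequence along which they converge on $(-\infty,0]$ to a
continuous function $u$. By \eqref{eq:int}, every limit point of the bounded sequence
$X_p(t)$ has $(u(t),y)$ as its blocks $i,\dots,N$. It lies in $Z$, so $(P_{i-1})$
determines its other blocks. Hence
\begin{equation}
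\label{eq:lim}
X_p(t)\to\Phi^{(i-1)}(u(t),y)\in Z\qquad\text{for every }t\le0.
\end{equation}
Now $F_p(t)=h^{(i)}(c_{n_p}X_p(t))/c_{n_p}$, and the maps $x\mapsto h^{(i)}(cx)/c$ are all
$L$-Lipschitz. So \eqref{eq:lim} and \eqref{eq:g} give $F_p(t)\to g^{(i)}(u(t),y)$. By
dominated convergence,
\begin{equation}
\label{eq:ode}
u(t)=z^{(i)}-\int_t^0g^{(i)}(u(s),y)\,ds,\qquad t\le0.
\end{equation}

\medskip\noindent
\emph{Step 3: apply Lemma~\ref{lem:ode}.}
Let $Q$ be the image of the compact set $\{w\in Z:w^{(>i)}=y\}$ under the projection
$w\mapsto w^{(i)}$. By \eqref{eq:lim}, $u$ takes values in $Q$. By $(P_{i-1})$, this
projection is a bijection onto $Q$ with inverse $\Phi^{(i-1)}(\cdot,y)|_Q$, and by
compactness the inverse is continuous. Then $g^{(i)}(\cdot,y)|_Q$ is continuous too,
since \eqref{eq:g} gives
\[
\|g^{(i)}(v,y)-g^{(i)}(v',y)\|\le L\,\|\Phi^{(i-1)}(v,y)-\Phi^{(i-1)}(v',y)\|.
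\]
So \eqref{eq:ode} makes $u$ a solution of $\dot u=g^{(i)}(u,y)$ to which
Lemma~\ref{lem:ode} applies. We get $z^{(i)}=u(0)=\mu^{(i)}(y)$, and therefore
$z=\Phi^{(i-1)}(z^{(i)},y)=\Phi^{(i)}(y)$. This is $(P_i)$.
\end{proof}

In the rest of this section we fix a sample path on which \eqref{eq:noise} holds. By
Lemma~\ref{lem:noise}, this excludes only a null set.

\subsection{Showing Convergence of Stable Iterates (Theorem~\ref{thm:conv})}

Suppose that $\sup_nr_n<\infty$. By the C-assumptions, Lemma~\ref{lem:main} applies with
$c_n=1$, $\mu^{(i)}=\lambda^{(i)}$ and $\Phi^{(i)}=\Lambda^{(i)}$. It gives
$x_n\to\Lambda^{(N)}=x_*$. \qed

\subsection{Showing Stability (Theorem~\ref{thm:stab})}

Suppose that the iterates are unbounded, so that $r_n\to\infty$. By the B-assumptions,
Lemma~\ref{lem:main} applies with $c_n=r_n$, $\mu^{(i)}=\lambda^{(i)}_\infty$ and
$\Phi^{(i)}=\Lambda^{(i)}_\infty$. It gives $x_n/r_n\to\Lambda^{(N)}_\infty=0$. But
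$\|x_n\|=r_n$ whenever $r_n>r_{n-1}$, and this happens infinitely often. The contradiction
proves Theorem~\ref{thm:stab}, and with it Theorem~\ref{thm:main}. \qed

\subsection{Allowing Perturbations (Theorem~\ref{thm:pert})}

The recursion was used only to obtain \eqref{eq:sum}. For $j\ge i$, the errors add to that
equation a term of norm at most
\[
\kappa\,\Big(\sup_{l\ge m}\frac{\|\varepsilon^{(j)}_l\|}{r_l}\Big)
\sum_{l=m}^{k_p-1}\alpha^{(j)}_l.
\]
Outside a further null set the supremum tends to $0$, while the sum tends to $|t|$ if
$j=i$ and to $0$ if $j>i$. So \eqref{eq:sum} still holds, and the rest of the proof is
unchanged. \qed

\section{Application to Reinforcement Learning}
\label{sec:app}

The relative error bound in Theorem~\ref{thm:pert} can be checked before anything is known
about the growth of the iterates. We illustrate this by recovering the result of
\cite{DGB} on the Gradient Temporal Difference algorithm GTD2 with momentum.

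Let $(\phi_n,\phi'_n,R_n)$ be bounded i.i.d.\ samples of the current features, the next
features and the reward, and let $\gamma$ be the discount factor. Put
$A_n=\phi_n(\gamma\phi'_n-\phi_n)^\top$, $b_n=R_n\phi_n$ and $C_n=\phi_n\phi_n^\top$, with
means $\bar A$, $\bar b$ and $\bar C$. Assume that $\bar A$ is invertible and $\bar C$ is
positive definite. For a constant $w>0$, fixed initial values and step-sizes satisfying
\textbf{(A:3)}, the three-timescale form of the algorithm is
\begin{align*}
v_{n+1}&=v_n+\alpha^{(1)}_n(-A_n^\top u_n-wv_n),\\
u_{n+1}&=u_n+\alpha^{(2)}_n(A_n\theta_n+b_n-C_nu_n),\\
\theta_{n+1}&=\theta_n+\alpha^{(3)}_n(v_n+\varepsilon_n),
\qquad\varepsilon_n=v_{n+1}-v_n.
\end{align*}
The first line gives $\|\varepsilon_n\|=O(\alpha^{(1)}_nr_n)=o(r_n)$. The drifts are
affine and the samples are bounded, so \textbf{(A:1)} and \textbf{(A:2)} hold. The ODEs of
the C-assumptions are
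\[
\dot v=-\bar A^\top u-wv,\qquad
\dot u=\bar A\theta+\bar b-\bar Cu,\qquad
\dot\theta=-w^{-1}\bar A^\top\bar C^{-1}(\bar A\theta+\bar b),
\]
and those of the B-assumptions are the same with $\bar b=0$. The matrices $wI$, $\bar C$
and $\bar A^\top\bar C^{-1}\bar A$ are positive definite. Hence each ODE has a g.a.s.e.,
which for $\bar b=0$ is linear in the frozen variables. Theorem~\ref{thm:pert} gives
$(v_n,u_n,\theta_n)\to(0,0,-\bar A^{-1}\bar b)$ almost surely.

\section{Conclusions}
\label{sec:conclusions}

Stability and convergence of $N$-timescale SA are two cases of Lemma~\ref{lem:main}, at
the scales $c_n=r_n$ and $c_n=1$. The argument rests on compactness and gives no rate of
convergence. The martingale assumption enters only through \eqref{eq:noise}, so the
results hold for any noise with that property. It would be interesting to combine the same
induction with the averaging arguments of \cite{LCZ,MCLZ}, in order to treat Markov noise
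on any number of timescales.

\end{document}
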